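\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\A}{\mathcal A}
\newcommand{\V}{\mathcal V}
\newcommand{\K}{\mathcal K}
\newcommand{\F}{\mathcal F}
\newcommand{\Pl}{\mathcal P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}

\title{An Exact Linear Program without a Time Grid\\ for Continuous Supply Chain Networks\\ with Small Integer Capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Han, Friesz and Yao used the Lax formula to remove the spatial grid from the optimization of continuous supply chain networks. Their program still needs a time grid, and an exact uniform grid can be exponentially large. We show that the time grid can be removed too, for a single product with constant throughput times and controlled inflow. If the capacities are integers, the set of feasible release and delivery quantities is the exact projection of an explicit linear program. Its size is polynomial in the size of the network, the total capacity, and the number of digits of the time data. For arbitrary real times, and processors built from a fixed number of machine types with arbitrary real rates, there is an exact formulation whose size is polynomial in the number of machines alone. In particular, the polytope of transshipments over time has polynomial extension complexity for polynomially bounded integer capacities. By contrast, recording the volume of every processor can require superpolynomial size even with unit capacities. The degree of our polynomial is too large for computation, and the case of arbitrary capacities remains open.
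\end{abstract}

\section{Introduction}

\subsection{Modeling overview}
Continuum models of production replace individual parts by a fluid. In the model of Armbruster, Degond and Ringhofer \cite{ADR}, extended to networks by G\"ottlich, Herty and Klar \cite{GHK}, each processor has a flow capacity, a throughput time and a queue in front of it. A planner decides how to feed the network and how to split the flow at junctions. The basic question is which quantities can be delivered by which dates from the material available. One would like the answer as a small system of linear constraints, which can then be combined with costs, contracts and other decisions.

F\"ugenschuh et al.\ \cite{FGHKM} discretized the model in space and time and obtained a mixed integer program. For suitable objectives it is equivalent to a linear program \cite{FGHKM2}. Han, Friesz and Yao \cite{HFY} described a queue and its processor by a single Lax formula, so that no spatial grid is needed. Their scheme has no discretization error when the time step divides all throughput times. The number of such steps is in general exponential in the number of digits of the data, and for incommensurable times no such step exists. This paper asks whether an exact formulation has to pay that price.

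\subsection{Formulation techniques}
The same question arises for flows over time, where the feasible quantities form the polytope of \emph{transshipments over time} \cite{HT,Sk}. Two exact descriptions are classical. The time-expanded network \cite{FF} has size proportional to the horizon. The cut description has one inequality for each set of terminals. Condensed time expansions \cite{FS} have polynomial size, but they stretch the horizon by a factor $1+\varepsilon$. Exact polynomial algorithms are known \cite{HT,SST}, and they rest on submodular function minimization. Neither submodularity nor a polynomial algorithm guarantees a small linear program \cite{R1,R2}. To our knowledge, no exact formulation of polynomial size was known for general networks, even with unit capacities.

A \emph{formulation} of a set is a linear system whose solution set projects onto it, and its \emph{size} is the number of variables and constraints. All our results concern one product, constant throughput times and controlled inflow.

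\begin{enumerate}
\item Let the capacities, the throughput times and the horizon $T$ be integers. Let $M$ bound the total capacity and the numbers of nodes and arcs. The feasible release and delivery quantities have an explicit formulation of size polynomial in $M$ and $\log T$ (Theorem \ref{main}). Release dates and due dates can be added at a cost polynomial in their number (Corollary \ref{dates}).

\item Let the times be arbitrary reals, and let the processors consist of at most $M$ machines in total, of $d$ types with arbitrary real rates. Then a formulation of size $M^{O(d)}$ exists (Theorem \ref{real}). This bound does not involve the time data.

\item The restriction to quantities entering and leaving the network cannot be dropped. The volumes of $m$ unit-capacity processors can require size $2^{\Omega(\sqrt m)}$ (Proposition \ref{lower}).
\end{enumerate}

We keep the cumulative curves and the Lax inequalities of \cite{HFY}, but change the space in which the curves lie. Our curves are sums of periodic step functions, one for each binary scale, each with polynomially many steps per period. For such curves, all the Lax inequalities together amount to a small shortest path problem. The space is far too small to approximate every curve uniformly well. It can, however, reproduce a curve exactly on a short list of critical times, with an error elsewhere that is a small fraction of the distance to the list. The main step is to write the inequalities so that every feasible plan satisfies them with slack proportional to that distance. The slack absorbs the error, and the formulation is exact.

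Section \ref{model} recalls the model and its cut description. Section \ref{variational} develops the tools. Section \ref{network} derives the linear program and its extensions. Section \ref{example} gives the lower bound.

\section{Supply chain network model}\label{model}

\begin{definition}{\bf (Network and trajectories)}
A network is a connected directed graph $(\V,\A)$ without loops, with $n\doteq|\V|\ge2$. Each arc $e$ is a processor with capacity $\mu^e>0$ and throughput time $\tau^e>0$. We write $\mathcal I^u$ and $\mathcal O^u$ for the arcs entering and leaving $u$. The set $\K\subseteq\V$ of \emph{terminals} consists of entries, which have no incoming arcs, and exits, which have no outgoing arcs.

A \emph{trajectory} assigns to each arc a cumulative inflow $Q^e$, which is nondecreasing, left-continuous and zero on $(-\infty,0]$. The cumulative outflow is given by the Lax formula \cite{HFY},
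\begin{equation}\label{lax}
W^e(t)=\inf_{s\in\R}\big\{Q^e(s)+\beta^e(t-s)\big\},\qquad \beta^e(r)\doteq\mu^e(r-\tau^e)_+ ,
\end{equation}
and we require
\begin{equation}\label{kirchhoff}
\sum_{e\in\mathcal O^u}Q^e(t)=\sum_{e\in\mathcal I^u}W^e(t)\qquad\text{for } u\notin\K .
\end{equation}
\end{definition}

Fix a horizon $T>0$. A trajectory is \emph{complete} if $W^e(T)=Q^e(T)$ for all $e$. Its \emph{plan} is the vector $b\in\R^\K$ with
\[
b_j\doteq\sum_{e\in\mathcal I^j}W^e(T)-\sum_{e\in\mathcal O^j}Q^e(T).
\]
Thus $b_j$ is the amount delivered at an exit, or minus the amount released at an entry. Let $\Pl$ be the set of plans of complete trajectories, and write $b(X)=\sum_{j\in X}b_j$.

For $X\subseteq\K$, an \emph{$X$-cut} is a vector $\theta\in\R^\V$ with $\theta_j=T$ on $X$ and $\theta_j=0$ on $\K\setminus X$. A \emph{cut} is an $X$-cut for some $X$. Define
\begin{equation}\label{energy}
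E(\theta)\doteq\sum_{e=(u,w)\in\A}\beta^e(\theta_w-\theta_u),\qquad
o(X)\doteq\min\{E(\theta):\theta\text{ is an $X$-cut}\}.
\end{equation}
Truncating all coordinates from below at $0$, or from above at $T$, does not increase $E$. Since each $\beta^e$ is convex,
\begin{equation}\label{submod}
E(\theta\wedge\eta)+E(\theta\vee\eta)\le E(\theta)+E(\eta),
\end{equation}
where $\wedge$ and $\vee$ are the coordinatewise minimum and maximum. Hence $o$ is submodular, and $o(\emptyset)=o(\K)=0$.

The following is the feasibility criterion of Klinz, published in \cite{HT}, combined with the minimum cut formula of \cite{FF}. See \cite{FT,Sk} for continuous time.

\begin{lemma}\label{cuts}{\bf (Cut description)}
We have
\begin{equation}\label{P}
\Pl=\{b\in\R^\K:\ b(\K)=0,\ \ b(X)\le o(X)\text{ for all }X\subseteq\K\}.
\end{equation}
Every $b\in\Pl$ is attained by a trajectory whose flow rates never exceed the capacities, so that all queues stay empty.
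\end{lemma}

Limits on buffer sizes therefore do not change $\Pl$. The necessity of the inequalities uses only \eqref{kirchhoff} and the \emph{Lax inequalities}
\begin{equation}\label{laxineq}
W^e(t)-Q^e(s)\le\beta^e(t-s).
\end{equation}
Indeed, for an $X$-cut $\theta$ they give $b(X)=\sum_{e=(u,w)}[W^e(\theta_w)-Q^e(\theta_u)]\le E(\theta)$.

\section{Variational method}\label{variational}

From here through Theorem \ref{main}, the numbers $\mu^e$ and $\tau^e$ are nonnegative integers and $T$ is a positive integer. Zero values are allowed, with $\Pl$ defined by \eqref{P}. We may assume $\tau^e\le T$, since replacing a larger $\tau^e$ by $T$ does not change $o$. Set
\[
M\doteq\max\Big\{\sum_{e}\mu^e,\ |\A|,\ n\Big\},\qquad 2^{J-1}\le T<2^J,\qquad \Omega\doteq\{0,1,\dots,2^J-1\},
\]
where $J$ is an integer. Let $\Omega_u\doteq\{0,T\}$ for $u\in\K$, and $\Omega_u\doteq\Omega$ otherwise.

\subsection{Least cuts}
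By \eqref{submod}, the nonnegative $X$-cuts minimizing $E$ form a closed set that is stable under $\wedge$. Let $\theta^X\in[0,T]^\V$ be its least element. The derivative of $E$ in the direction $-g$ is
\begin{equation}\label{deriv}
E'(\theta;-g)=\sum_{e=(u,w)}\ \max_{\xi\in\partial\beta^e(\theta_w-\theta_u)}\xi\,(g_u-g_w).
\end{equation}

\begin{lemma}\label{least}{\bf (Properties of least cuts)}
Let $\theta=\theta^X$ and $v\in\V$.
\begin{enumerate}
\item[(a)] The vector $\theta$ is integral.
\item[(b)] If $g\in\R_+^\V$, and if $\theta_v>0$ or $g_v=0$, then
$E'(\theta;-g)\ge g_v-(M+1)\sum_{j\in\K}g_j$.
\item[(c)] If $\eta$ is an $X$-cut with $0\le\eta\le\theta$, then $\theta_v-\eta_v\le E(\eta)-E(\theta)$.
\item[(d)] There are numbers $x^e\in\partial\beta^e(\theta_w-\theta_u)\subseteq[0,\mu^e]$, for $e=(u,w)$, that form a static flow conserved at every node outside $\K$.
\end{enumerate}
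\end{lemma}

\begin{proof}
(a) Let $r$ be uniform on $[0,1)$ and round every $\theta_u$ to $\lfloor\theta_u+r\rfloor$. The result is an $X$-cut. Each difference $\theta_w-\theta_u$ is rounded to an adjacent integer and keeps its mean. As $\beta^e$ is affine between integers, the mean of $E$ is unchanged, so almost every rounding is a minimizer. For small $r$ the rounding is $\lfloor\theta\rfloor\le\theta$. Hence $\lfloor\theta\rfloor=\theta$.

(b) Let $U_r=\{u:g_u>r\}$. The function $r\mapsto\one_{U_r}(u)-\one_{U_r}(w)$ has constant sign and integrates to $g_u-g_w$. Therefore
\begin{equation}\label{layers}
E'(\theta;-g)=\int_0^\infty E'(\theta;-\one_{U_r})\,dr .
\end{equation}
For every $U$, the number $E'(\theta;-\one_U)$ is an integer and is at least $-M$. It is nonnegative if $U\cap\K=\emptyset$. If moreover $v\in U$ and $\theta_v>0$, it is not zero. Otherwise, since $E$ is piecewise affine, $(\theta-\delta\one_U)_+$ would be a smaller minimizer for small $\delta>0$. So the integrand in \eqref{layers} is at least $\one_{U_r}(v)-(M+1)|U_r\cap\K|$, and we integrate.

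(c) Apply (b) to $g=\theta-\eta$ and use the convexity of $E$.

(d) This is the optimality condition for minimizing $E$ over the free coordinates $\theta_u\in\R$, $u\notin\K$.
\end{proof}

\subsection{Cumulative curves as certificates}
The next lemma is the exactness of the local relaxation for pairwise submodular functions \cite{Werner}. We include the proof by monotone coupling, as in \cite{Bach}.

\begin{lemma}\label{cert}{\bf (Local certificates)}
Let $\Omega'_u\subseteq\Omega$ be nonempty and $\psi_u:\Omega'_u\to\R$. Suppose that $E(\theta)+\sum_u\psi_u(\theta_u)\ge0$ on $\prod_u\Omega'_u$. Then there are $\mu^e$-Lipschitz functions $Q^e,W^e:\Omega\to\R$ that satisfy \eqref{laxineq} on $\Omega^2$ and
\begin{equation}\label{nodeineq}
\psi_u+\sum_{e\in\mathcal I^u}W^e-\sum_{e\in\mathcal O^u}Q^e\ge0\qquad\text{on }\Omega'_u,\quad u\in\V.
\end{equation}
\end{lemma}

\begin{proof}
For $e=(u,w)$, first seek $Q^e$ only on $\Omega'_u$ and $W^e$ only on $\Omega'_w$. Suppose this finite system has no solution. Farkas' lemma then gives nonnegative measures $\pi_u$ on $\Omega'_u$, and $\gamma^e$ on $\Omega'_u\times\Omega'_w$ with marginals $\pi_u$ and $\pi_w$, such that
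\[
\sum_e\int\beta^e(t-s)\,d\gamma^e(s,t)+\sum_u\int\psi_u\,d\pi_u<0 .
\]
The graph is connected, so all these measures have the same mass, which we normalize to one. Let $\theta_u(r)$, $0<r<1$, be the quantile function of $\pi_u$. The monotone coupling minimizes the integral of a convex function of $t-s$. The left side is therefore at least $\int_0^1[E(\theta(r))+\sum_u\psi_u(\theta_u(r))]\,dr\ge0$, a contradiction.

Now replace $W^e(t)$ by $\min_{s\in\Omega'_u}\{Q^e(s)+\beta^e(t-s)\}$ for all $t\in\Omega$. Then replace $Q^e(s)$ by $\max_{t\in\Omega}\{W^e(t)-\beta^e(t-s)\}$ for all $s\in\Omega$. The new functions are $\mu^e$-Lipschitz and satisfy \eqref{laxineq}. On the original domains $W^e$ has not decreased and $Q^e$ has not increased, so \eqref{nodeineq} persists.
\end{proof}

\subsection{Multiscale periodic functions}
For $s\in\Omega$ write $s^{(i)}\doteq\lfloor s/2^i\rfloor$. This is the index of the dyadic interval of length $2^i$ containing $s$, where length means the number of elements.

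\begin{definition}{\bf (The space $\F_p$)}
For a positive integer $p$, the space $\F_p$ consists of the functions
\[
h(c,s)=\sum_{i=0}^{J-1}\varphi_i\big(c^{(i)}\bmod p,\ s^{(i)}\bmod p\big),\qquad (c,s)\in\Omega^2,
\]
where the $\varphi_i$ are arbitrary real $p\times p$ tables. Functions of one variable are defined in the same way, and may be viewed as functions of either argument.
\end{definition}

Call $h:\Omega^2\to\R$ \emph{$L$-regular} if its oscillation on each dyadic square of side $\ell\le2^{J-1}$ is at most $L\ell$. Given a nonempty $Z\subseteq\Omega$ and a positive integer $\Lambda$, let $\rho_\Lambda(s)$ be the largest length of a dyadic interval $I\ni s$ with $\dist(I,Z)\ge\Lambda|I|$. Put $\rho_\Lambda(s)=0$ if there is no such interval.

The maximal dyadic intervals with $\dist(I,Z)\ge|I|$ partition $\Omega\setminus Z$. We call them \emph{Whitney intervals}. The parent of a Whitney interval $I$ is at distance less than $2|I|$ from $Z$. It follows that
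\begin{equation}\label{rho}
\Lambda\rho_\Lambda(s)\le\dist(s,Z)\le4\rho_1(s).
\end{equation}

The choice of $p$ in the next lemma is the hashing argument of \cite{FKS}.

\begin{lemma}\label{approx}{\bf (Approximation relative to a set)}
Given $Z$ and $\Lambda$, there is $p\le(6\Lambda J|Z|)^2$ with the following properties.
\begin{enumerate}
\item[(a)] Some $\tilde\rho\in\F_p$ satisfies $\rho_\Lambda\le\tilde\rho\le2\rho_\Lambda$.
\item[(b)] For every $L$-regular $h$, some $\tilde h\in\F_p$ satisfies
$|\tilde h(c,s)-h(c,s)|\le3L\max\{\rho_\Lambda(c),\rho_\Lambda(s)\}$ on $\Omega^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call an index at level $i$ \emph{near} if its interval is at distance less than $\Lambda2^i$ from $Z$. The single index at level $J$ is near, and so is the parent of any near index. For $i<J$, let $D_i$ be the set of children of near indices at level $i+1$. It contains all near indices at level $i$, and $|D_i|\le2(2\Lambda+1)|Z|\le6\Lambda|Z|$.

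Put $P=(6\Lambda J|Z|)^2$. The product of all positive differences within the sets $D_i$ is at most $2^{P/2}$. The least common multiple of $1,\dots,P$ is at least $2^P$, since $P\ge7$ \cite{Nair}. Hence some $p\le P$ divides none of these differences. Reduction modulo $p$ is then injective on each $D_i$.

(a) Let $\tilde\rho(s)$ be the sum of $2^i$ over those $i<J$ for which $s^{(i)}$ is not congruent to a near index at level $i$. If all $s^{(i)}$ are near, the sum is zero. Otherwise let $k$ be the largest level at which $s^{(k)}$ is not near, so that $\rho_\Lambda(s)=2^k$. No level above $k$ contributes. Level $k$ does contribute, because $s^{(k)}\in D_k$. This proves (a).

(b) Put $h_i(\gamma,\sigma)=h(2^i\gamma,2^i\sigma)$ for $i<J$, and $h_J=0$. For $\gamma,\sigma\in D_i$ define
\[
\varphi_i(\gamma\bmod p,\ \sigma\bmod p)=h_i(\gamma,\sigma)-h_{i+1}\big(\lfloor\gamma/2\rfloor,\lfloor\sigma/2\rfloor\big),
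\]
and set the other entries to zero. These tables define $\tilde h$. By regularity, $|\varphi_i|\le L2^{i+1}$ for $i\le J-2$.

If all indices of $c$ and $s$ are near, the sum telescopes to $h(c,s)$. Otherwise write $2^k=\max\{\rho_\Lambda(c),\rho_\Lambda(s)\}$, where $k\le J-1$. The terms with $i\ge k$ telescope to $h_k(c^{(k)},s^{(k)})$, which is within $L2^k$ of $h(c,s)$. The other terms have total absolute value at most $2L2^k$.
\end{proof}

We next turn a separation algorithm into linear constraints, in the manner of \cite{Martin}.

\begin{lemma}\label{test}{\bf (Testing all times at once)}
Let $F(c,s,t)$ be a sum of an affine function and of functions in $\F_p$, each applied to one or two of the arguments. Suppose that all table entries and coefficients are linear in a set of unknowns. Then the condition $F\ge0$ on $\Omega^3$ can be expressed with $O(Jp^3)$ additional variables and linear constraints. The same holds if the condition is imposed only for $t-s\le\tau$, or only for $t-s\ge\tau$, where $\tau\in\Omega$.
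\end{lemma}

\begin{proof}
Read the bits of $c,s,t$, starting with the most significant. The state at level $i$ consists of the residues of $c^{(i)},s^{(i)},t^{(i)}$ modulo $p$, together with $\delta_i=t^{(i)}-s^{(i)}-\tau^{(i)}$ truncated to $\{-1,0,1,2\}$. We have $\delta_{i-1}-2\delta_i\in[-2,1]$, so each of the conditions $\delta_i\le-1$ and $\delta_i\ge2$ persists at lower levels. Thus the state and the next three bits determine the next state. The final state determines the sign of $t-s-\tau$.

The reachable states form a layered graph with $O(Jp^3)$ arcs, whose full paths correspond to the points of $\Omega^3$. Give each arc into level $i$ a length equal to the level-$i$ table entries plus the contribution of its bits to the affine function. Then $F$ is the path length plus a constant term $F_0$. By shortest path duality, the condition holds exactly when there are potentials $y$ with $y(\text{root})=F_0$, with $y(\text{head})\le y(\text{tail})+\text{length}$ on every arc, and with $y\ge0$ at the relevant final states.
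\end{proof}

\section{Optimizing network flow}\label{network}

\subsection{A system of Lax inequalities}
The obvious plan is to restrict the curves of Lemma \ref{cert} to $\F_p$. The difficulty is that a minimum cut need not be unique. The certificate is then tight on whole intervals of time, and there is no slack to absorb an error. However, it suffices to check the least cuts $\theta^X$. We exploit this through additional unknowns $G$, which play the role of the direction $g$ in Lemma \ref{least}(b). We also use one certificate for each node $v$, and allow it to depend on the cut time $c$ at that node.

The unknowns are $b\in\R^\K$, a weight $\omega\ge0$, and functions
\[
Q^e_v(c,s),\qquad W^e_v(c,s),\qquad G^u_v(c,s),\qquad \lambda^u_v(c)\quad(u\ne v),
\]
indexed by $u,v\in\V$ and $e\in\A$. For $s\in\Omega_u$, abbreviate
\begin{equation}\label{S}
S^u_v(c,s)\doteq\sum_{e\in\mathcal I^u}W^e_v(c,s)-\sum_{e\in\mathcal O^u}Q^e_v(c,s)
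-\one_\K(u)\Big(\frac{b_us}{T}+(M+1)G^u_v(c,s)\Big).
\end{equation}
For all $v$, all $e=(u,w)$ and all $c,s,t\in\Omega$, we require
\begin{align}
W^e_v(c,t)-Q^e_v(c,s)&\le0 &&\text{if }t-s\le\tau^e,\label{L1}\\
W^e_v(c,t)-Q^e_v(c,s)&\le\mu^e\big[\omega(t-s-\tau^e)+G^w_v(c,t)-G^u_v(c,s)\big]&&\text{if }t-s\ge\tau^e.\label{L2}
\end{align}
For all nodes $u,v$, we require
\begin{align}
&G^u_v\ge0\ \text{ on }\Omega^2,\qquad G^v_v(0,0)=0,\label{L3}\\
&S^u_v(c,s)+S^v_u(s,c)\ge\lambda^u_v(c)+\lambda^v_u(s)&& (u\ne v,\ c\in\Omega_v,\ s\in\Omega_u),\label{L4}\\
&S^v_v(c,c)+G^v_v(c,c)+\sum_{u\ne v}\lambda^u_v(c)\ge0&& (c\in\Omega_v).\label{L5}
\end{align}
This system is linear and homogeneous in the unknowns.

\begin{proposition}\label{sound}{\bf (Validity)}
Every solution of \eqref{L1}--\eqref{L5} satisfies $b(X)\le\omega\,o(X)$ for all $X\subseteq\K$.
\end{proposition}

\begin{proof}
Let $\theta=\theta^X$. By Lemma \ref{least}(a), $\theta_u\in\Omega_u$ for all $u$. Fix $v$ and put $g_u=G^u_v(\theta_v,\theta_u)$. The maximum in \eqref{deriv} is attained at $\xi=0$ or $\xi=\mu^e$. Using \eqref{L1} or \eqref{L2} accordingly, we obtain
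\[
\sum_{e=(u,w)}\big[W^e_v(\theta_v,\theta_w)-Q^e_v(\theta_v,\theta_u)\big]\le\omega\,o(X)-E'(\theta;-g).
\]
By \eqref{L3}, Lemma \ref{least}(b) applies to $g$. With \eqref{S} it gives
\[
\sum_uS^u_v(\theta_v,\theta_u)+G^v_v(\theta_v,\theta_v)\le\omega\,o(X)-b(X).
\]
Sum over $v$. On the left, apply \eqref{L4} to each unordered pair of distinct nodes and then \eqref{L5} to each node. This yields $0\le n(\omega\,o(X)-b(X))$.
\end{proof}

\subsection{A solution with slack}
We now show that every plan has a short list of critical times, away from which the system can be solved with slack.

\begin{proposition}\label{slack}{\bf (Critical times)}
Let $b\in\Pl$ and $\omega=1$. There is a set $Z\subseteq\Omega$ containing $0$ and $T$, with $|Z|\le M^2J$, for which the following holds. System \eqref{L1}--\eqref{L5} has a solution with $\lambda=0$, with all the functions $Q,W,G$ being $2M$-regular, and with
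\begin{equation}\label{margin}
S^v_v(c,c)+G^v_v(c,c)\ge\frac{\rho_1(c)}{6M^3},\qquad v\in\V,\ c\in\Omega_v .
\end{equation}
\end{proposition}

\begin{proof}
{\bf Step 1: the set $Z$.} Put $\Phi(\theta)=E(\theta)-\sum_{j\in\K}b_j\theta_j/T$. This function is submodular. It is nonnegative on all cuts because $b\in\Pl$, and it vanishes at the constant cuts $0$ and $T$. In particular, for cuts $\theta$ and $\eta$,
\begin{equation}\label{subadd}
\Phi(\theta\vee\eta)\le\Phi(\theta)+\Phi(\eta),\qquad \Phi(\theta\wedge\eta)\le\Phi(\theta)+\Phi(\eta).
\end{equation}
For $j\in\K$, $v\notin\K$ and $c\in\Omega$, define
\[
m_{jv}(c)\doteq\min\Big\{\Phi(\theta):\ \theta\in\prod_u\Omega_u,\ \ \theta_j=T,\ \ \theta_v\le c\Big\}.
\]
This is nonnegative and nonincreasing in $c$, and $m_{jv}(T)=0$. For $\ell\in\{1,2,4,\dots,2^{J-1}\}$, let
\[
z(j,v,\ell)\doteq\min\{c\in\Omega:\ m_{jv}(c)<\ell/(2n)\}.
\]
Let $Z$ consist of these numbers together with $0$ and $T$. Then $|Z|\le2+n^2J/4\le M^2J$.

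\medskip\noindent
{\bf Step 2: a comparison cut for each Whitney interval.} Fix $v\notin\K$ and a Whitney interval $I$, with length $\ell$ and first element $c_0$. Since $0\in Z$, we have $c_0\ge\ell$. Each point of $Z$ is either at most $c_0-\ell$ or to the right of $I$. Put
\[
Y=\{j\in\K:\ z(j,v,\ell)\le c_0-\ell\},\qquad \eta=\theta^Y .
\]
We claim that, for all $c\in I$,
\begin{equation}\label{claim}
m_{jv}(c)\ge\frac{\ell}{2n}\quad(j\in\K\setminus Y),\qquad\qquad \eta_v\le c-\frac\ell2 .
\end{equation}
The first inequality holds because $z(j,v,\ell)>c$ for $j\notin Y$.

For the second, choose for each $j\in Y$ a cut attaining $m_{jv}(c_0-\ell)$. Let $\zeta$ be the coordinatewise maximum of these cuts, with $\zeta=0$ if $Y$ is empty. Then $\zeta=T$ on $Y$ and $\zeta_v\le c_0-\ell$. Also $\Phi(\zeta)\le\ell/2$, by \eqref{subadd}. The vector $\eta\wedge\zeta$ is a $Y$-cut, so Lemma \ref{least}(c) and \eqref{subadd} give
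\[
\eta_v-\zeta_v\le E(\eta\wedge\zeta)-E(\eta)=\Phi(\eta\wedge\zeta)-\Phi(\eta)\le\Phi(\zeta)\le\ell/2 .
\]
This proves \eqref{claim}.

\medskip\noindent
{\bf Step 3: certificates for terminals.} Apply Lemma \ref{cert} to $\Phi$ on $\prod_u\Omega_u$, and call the resulting curves $\bar Q^e,\bar W^e$.

Fix $j\in\K$. By the definition of $m_{ju}$, the function
\[
\Phi(\theta)-\frac1n\sum_{u\notin\K}m_{ju}(\theta_u)
\]
is nonnegative on the part of $\prod_u\Omega_u$ where $\theta_j=T$. Apply Lemma \ref{cert} to it with $\Omega'_j=\{T\}$. Use the resulting curves as $Q^e_j(c,\cdot),W^e_j(c,\cdot)$ for $c\ge2^{J-1}$, and use $\bar Q^e,\bar W^e$ for $c<2^{J-1}$. Set $G^u_j=0$.

These functions are $M$-regular and satisfy \eqref{L1}--\eqref{L3}. For $c\in\{0,T\}$, inequality \eqref{nodeineq} gives $S^j_j(c,c)\ge0$ and $S^u_j(c,s)\ge0$ for $u\ne j$ and $s\in\Omega_u$. Moreover,
\begin{equation}\label{credit}
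S^u_j(T,s)\ge m_{ju}(s)/n,\qquad u\notin\K .
\end{equation}
Since $\rho_1(0)=\rho_1(T)=0$, inequality \eqref{margin} holds at $j$.

\medskip\noindent
{\bf Step 4: certificates for the other nodes.} Fix $v\notin\K$ and put $\kappa=1/(3M^3)$. For $c\in Z$, use $\bar Q^e,\bar W^e$ and set $G^u_v(c,\cdot)=0$. For $c$ in a Whitney interval, take $\ell$, $Y$ and $\eta$ from Step 2. Fix for that interval a static flow $x$ associated with $\eta$ by Lemma \ref{least}(d). Define
\begin{gather*}
G^u_v(c,s)=\kappa\min\{(s-\eta_u)_+,\ \ell/2\},\\
Q^e_v(c,s)=\bar Q^e(s)+x^eG^u_v(c,s),\qquad W^e_v(c,t)=\bar W^e(t)+x^eG^w_v(c,t),\qquad e=(u,w).
\end{gather*}
Condition \eqref{L3} is clear.

To check \eqref{L1} and \eqref{L2}, write $\Delta=G^w_v(c,t)-G^u_v(c,s)$ and let $\xi\in\partial\beta^e(t-s)$. If $\Delta>0$, then $t-s>\eta_w-\eta_u$, and so $\xi\ge x^e$. Similarly $\Delta<0$ implies $\xi\le x^e$. In all cases
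\[
W^e_v(c,t)-Q^e_v(c,s)\le\beta^e(t-s)+x^e\Delta\le\beta^e(t-s)+\xi\Delta .
\]
The choices $\xi=0$ and $\xi=\mu^e$ give the two conditions.

For regularity, consider a dyadic square $I'\times I''$ of side $\ell'$. If $I'$ lies in one Whitney interval, then on this square $x$ is constant, and $G^u_v$ is independent of $c$ and $\kappa$-Lipschitz in $s$. Otherwise every Whitney interval meeting $I'$ lies in $I'$, so $0\le G^u_v\le\kappa\ell'$ on the square. In either case each of $Q,W,G$ oscillates by at most $2M\ell'$.

\medskip\noindent
{\bf Step 5: the node inequalities.} Let $v\notin\K$. For $u\notin\K$, conservation of $x$ gives $S^u_v\ge0$. By \eqref{claim}, $G^v_v(c,c)=\kappa\rho_1(c)/2$. This proves \eqref{margin}, and hence \eqref{L5}.

For $j\in\K$ and $s\in\{0,T\}$ we have $S^j_v(c,s)\ge-(2M+1)G^j_v(c,s)$. The right side vanishes unless $c\notin Z$, $s=T$ and $j\notin Y$. In that case \eqref{credit} and \eqref{claim} yield
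\[
S^j_v(c,T)+S^v_j(T,c)\ge-\frac{(2M+1)\kappa\ell}{2}+\frac{\ell}{2n^2}\ge0 .
\]
In every other instance of \eqref{L4}, both terms on the left are nonnegative.
\end{proof}

\subsection{The linear program}
Set $\Lambda\doteq4608M^7$ and $P\doteq(6\Lambda M^2J^2)^2$. For $1\le p\le P$, let $\mathrm{LP}_p(b,\omega)$ be system \eqref{L1}--\eqref{L5} with all unknown functions in $\F_p$. Its variables are $b$, $\omega$ and the table entries. Each family of inequalities is written out by Lemma \ref{test}. In \eqref{L4} and \eqref{L5}, an argument that ranges over $\{0,T\}$ is first replaced by each of its two values.

\begin{theorem}\label{main}{\bf (Exact formulation without a time grid)}
Consider a network with nonnegative integer capacities and throughput times, and a positive integer horizon $T$. Let $M=\max\{\sum_e\mu^e,|\A|,|\V|\}$. Then $\Pl$ is the projection onto $b$ of the linear system
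\begin{equation}\label{LP}
b(\K)=0,\qquad b=\sum_{p=1}^Pb^p,\qquad \sum_{p=1}^P\omega^p=1,\qquad \omega^p\ge0,\qquad \mathrm{LP}_p(b^p,\omega^p)\quad(1\le p\le P).
\end{equation}
The system has size polynomial in $M$ and $\log T$, and can be constructed in time polynomial in $M$ and the length of the input.
\end{theorem}

\begin{proof}
If \eqref{LP} holds, Proposition \ref{sound} gives $b(X)\le\sum_p\omega^po(X)=o(X)$ for all $X$. Hence $b\in\Pl$.

Conversely, let $b\in\Pl$. Take $Z,Q,W,G$ from Proposition \ref{slack}. Lemma \ref{approx} provides $p\le P$ and functions $\tilde\rho,\tilde Q,\tilde W,\tilde G\in\F_p$ such that all approximation errors are bounded by
\[
\epsilon(c,s)\doteq6M\big(\tilde\rho(c)+\tilde\rho(s)\big).
\]
The function $\epsilon$ also lies in $\F_p$. For all indices, set
\[
\hat G=\tilde G+\epsilon,\qquad \hat W=\tilde W-\epsilon,\qquad \hat Q=\tilde Q+(2M+1)\epsilon .
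\]
Then
\[
G\le\hat G\le G+2\epsilon,\qquad W-2\epsilon\le\hat W\le W,\qquad Q+2M\epsilon\le\hat Q\le Q+(2M+2)\epsilon .
\]
The left sides of \eqref{L1} and \eqref{L2} decrease by at least $2M\epsilon(c,s)$. The right side of \eqref{L2} decreases by at most that amount. Both conditions are therefore preserved. So is \eqref{L3}, because $\epsilon(0,0)=0$.

A node meets at most $M$ arcs. Hence $S^u_v(c,s)$ decreases by at most
\[
2(M+1)^2\epsilon(c,s)\le C\big(\tilde\rho(c)+\tilde\rho(s)\big),\qquad C\doteq48M^3 .
\]
Thus \eqref{L4} holds with $\hat\lambda^u_v=-2C\tilde\rho\in\F_p$. With this choice, the left side of \eqref{L5} decreases by at most
\[
2Cn\,\tilde\rho(c)\le4CM\rho_\Lambda(c)\le\frac{16CM}{\Lambda}\,\rho_1(c)=\frac{\rho_1(c)}{6M^3},
\]
where we used \eqref{rho}. The slack \eqref{margin} covers this loss, so $\mathrm{LP}_p(b,1)$ is feasible. Setting the variables of all other blocks to zero gives a solution of \eqref{LP}.

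Finally, $\mathrm{LP}_p$ has $O(M^2)$ unknown functions and $O(M^2)$ families of constraints. Its size is $O(M^2Jp^3)$, so the total size is $O(M^2JP^4)$. The coefficients are explicit integers of polynomial length.
\end{proof}

\begin{remark}
The way the blocks are combined in \eqref{LP} is due to Balas \cite{Balas}. The constants above, which we have not optimized, give size $O(M^{74}J^{17})$. The theorem therefore settles a question of existence and does not provide a practical solver. The auxiliary functions certify a plan but need not be a trajectory. A trajectory for a chosen plan can be computed by the algorithms of \cite{HT,SST}.
\end{remark}

\subsection{Model extensions}

\subsubsection{Release dates and due dates}
Suppose that lots become available at given entries on given dates, and that orders are due at given exits on given dates. All dates are integers in $(0,T)$. Call a pair $(y,z)\ge0$ of lot sizes and order sizes \emph{schedulable} if some trajectory has the following two properties at all times. It has taken from each entry at most the lots released there so far, and it has delivered to each exit at least the orders due there so far.

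\begin{corollary}\label{dates}{\bf (Planning with dates)}
For a network with integer data, the schedulable pairs have an explicit formulation of size polynomial in $M$, $\log T$ and the number of lots and orders.
\end{corollary}

\begin{proof}
For each lot add a new entry, joined to the old entry by a processor whose throughput time is the release date. For each order add a new exit, reached from the old exit by a processor whose throughput time is $T$ minus the due date. Give these processors capacity $M$, and let the new nodes be the terminals. We claim that $(y,z)$ is schedulable exactly when $(-y',z)$ is a plan of the new network for some $y'\le y$.

A queue-free trajectory for such a plan restricts to the required trajectory in the old network. Conversely, given a trajectory for $(y,z)$, retain only the material that fills the orders. Let it cross its new entry processor so as to arrive when its processing begins in the old network, and let it enter its new exit processor on delivery. The rates on the new arcs are at most $M$. The resulting curves satisfy \eqref{kirchhoff} and \eqref{laxineq}, so their plan satisfies \eqref{P}. Theorem \ref{main} now applies.
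\end{proof}

\subsubsection{Real times and real machine rates}
Suppose that processor $e$ consists of $k^e\ge1$ parallel machines of type $l(e)\in\{1,\dots,d\}$, so that $\mu^e=k^e\nu_{l(e)}$. The rates $\nu_l$, the throughput times and the horizon are arbitrary positive reals. We replace the data by integer data with compatible sign patterns, an idea familiar from \cite{FrT}.

\begin{theorem}\label{real}{\bf (Size independent of the time data)}
If $M\ge\max\{\sum_ek^e,n\}$, then $\Pl$ has a formulation with real coefficients of size $M^{O(d)}$.
\end{theorem}

\begin{proof}
Let $m=|\A|\le M$. By linear programming duality in \eqref{energy},
\begin{equation}\label{static}
o(X)=\max_x\Big\{T\sum_{j\in X}\Big(\sum_{e\in\mathcal I^j}x^e-\sum_{e\in\mathcal O^j}x^e\Big)-\sum_e\tau^ex^e\Big\},
\end{equation}
where $0\le x\le\mu$ is conserved outside $\K$. Such an $x$ is optimal exactly when no residual cycle, and no residual path between terminals, has positive gain. Each gain is a linear form in $(\tau,T)$ with coefficients in $\{-1,0,1\}$.

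Consider the cone of nonnegative time vectors on which every such form is nonpositive whenever it is nonpositive at the given $(\tau,T)$. An optimal $x$ stays optimal throughout this cone, so every $o(X)$ is linear on it. By Carath\'eodory's theorem, $(\tau,T)$ is a nonnegative combination of at most $m+1$ extreme rays. By Cramer's rule, these rays have integer generators with entries at most $m!$. Generators with horizon zero have $o=0$ and can be omitted.

Fix one of these time vectors and vary $\nu$. An $X$-cut $\theta$ is optimal exactly when $E'(\theta;\pm\one_U)\ge0$ for all $U\subseteq\V\setminus\K$. This follows by decomposing the positive and negative parts of a direction into level sets, as in \eqref{layers}. These derivatives are linear forms in $\nu$ whose integer coefficient vectors have $\ell_1$-norm at most $M$. Form the corresponding cone in $\R^d_+$, using all such forms. Again every $o(X)$ is linear on the cone. The vector $\nu$ is a nonnegative combination of at most $d$ integer generators, with entries at most $M^{d-1}$ by Hadamard's inequality.

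We have thus written $o=\sum_r\alpha_ro_r$, with $\alpha_r\ge0$ and at most $d(m+1)$ terms. Each $o_r$ comes from integer data with total capacity at most $M^d$ and horizon at most $m!$. The set \eqref{P} is the base polytope of $o$. The base polytope of a sum of submodular functions is the Minkowski sum of their base polytopes \cite{Fuj}. Hence $\Pl=\sum_r\alpha_r\Pl_r$, and we apply Theorem \ref{main} to each $\Pl_r$.
\end{proof}

\begin{remark}
Unit capacities already cover a static problem of independent interest. In a bipartite graph with positive real weights, let $f(S)$ be the largest weight of a matching whose left endpoints lie in $S$. Attach an entry to each left vertex, and join each right vertex to a common exit, using throughput times $1$. Give an edge of weight $w$ the throughput time $T-2-w$, with $T$ large, and let all capacities be $1$. By \eqref{P} and \eqref{static}, the feasible release vectors form the polymatroid $\{y\ge0:y(S)\le f(S)\text{ for all }S\}$. This polymatroid therefore has a formulation of size polynomial in the graph, whatever the weights.
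\end{remark}

\subsection{Comparison with existing approaches}
The programs of \cite{FGHKM,FGHKM2,HFY} and the time expansions of \cite{FF,FS} have variables for each time step. Gaining a digit of time resolution multiplies their size by a constant. In \eqref{LP} it increases $J$ by a constant. On the other hand, the size of a time expansion does not depend on the capacities, whereas ours does. Taken together, the two constructions give polynomial size whenever either the times or the capacities are polynomially bounded integers.

Exact reductions to small static problems are known in special cases, for example when all paths between two nodes have the same length \cite{HHS}; see also \cite{CS}. For mixed integer sets defined by difference constraints, Conforti et al.\ \cite{CDEW} obtain small formulations when one short list contains all the relevant fractional parts. We require no list common to all plans. The set $Z$ of Proposition \ref{slack} may depend on $b$, and the fixed spaces $\F_1,\dots,\F_P$ serve all these sets.

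\section{An example with processor volumes}\label{example}

The objective in \cite{HFY} may also involve interior processors. The following example shows that this generality is incompatible with a small linear program. It combines the chain network used by Klinz and Woeginger \cite{KlW} with the encoding of hard polytopes by subset sums \cite{AT,PV}.

\begin{proposition}\label{lower}{\bf (Processor volumes need large formulations)}
For each $q\ge2$ there is an acyclic network with at most $4q^2$ processors, unit capacities and integer times of $O(q^2)$ digits, with the following property. Every formulation of the convex hull of the vectors $(W^e(T))_{e\in\A}$ of complete trajectories has at least $(3/2)^q$ inequalities.
\end{proposition}

\begin{proof}
Take binary variables $\chi_1,\dots,\chi_q$. For each pair $i<j$, take four more binary variables and impose
\[
w^{00}_{ij}+w^{01}_{ij}+w^{10}_{ij}+w^{11}_{ij}=1,\qquad
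w^{00}_{ij}+w^{01}_{ij}+\chi_i=1,\qquad
w^{00}_{ij}+w^{10}_{ij}+\chi_j=1 .
\]
Each $\chi$ extends to a unique solution, and $w^{11}_{ij}=\chi_i\chi_j$. The convex hull $\mathcal C$ of the solutions thus projects onto the correlation polytope, every formulation of which has at least $(3/2)^q$ inequalities \cite{KW}; see also \cite{FMPTW}. Multiply the equations by distinct powers of $5$ and add them. There are no carries, so we obtain an equivalent equation $a\cdot\xi=L$ in $\xi\in\{0,1\}^r$, where $r=2q^2-q$.

Form a chain of $r$ stages from one entry to one exit. Stage $i$ has two parallel processors, with throughput times $1$ and $1+a_i$. Put $T=r+L+1$. Routes correspond to vectors $\xi$, and a route takes time at least $r+a\cdot\xi$. Since outflow rates are bounded, only routes with $a\cdot\xi\le L$ carry positive volume in a complete trajectory.

Let $x_i$ be the volume of the slower processor at stage $i$. Intersect the convex hull of the volume vectors with the conditions that the total volume is $1$ and $a\cdot x=L$. All routes used then satisfy $a\cdot\xi=L$, so $x\in\mathcal C$. Conversely, any convex combination of such routes can be fed at constant rates during $[0,1]$ without exceeding a capacity. The intersection therefore projects onto $\mathcal C$. Adding equations and projecting do not increase the number of inequalities.
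\end{proof}

\section{Conclusion}
For one product with constant throughput times and controlled inflow, exact planning of releases and deliveries does not require a time grid, provided that the capacities are polynomially bounded integers or come from polynomially many machines of a fixed number of types. The Lax inequalities make this possible because they can be satisfied with slack away from a few critical times. Objectives involving all interior processors do not admit such a formulation.

Two questions remain. The first is whether polynomial size is possible when the capacities and the times are both arbitrary. Our proof compares errors of slope $M$ with the unit slope in Lemma \ref{least}(c), and does not yield a dependence on $\log M$. The second is whether the degree can be lowered far enough for multiscale periodic curves to compete with time grids in computation.

\end{document}
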